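# A sharp threshold for collaborative filtering in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## 1. Collaborative filtering (CF) with attributes

**The problem**

- Abernethy, Bach, Evgeniou and Vert (2009) describe movies and customers by two kernels $K$ and $G$, and fit an operator between the two feature spaces under a spectral penalty.
- Dirac kernels give matrix completion. Other kernels bring in attributes, such as genres or protein structures.
- They leave two questions open: how good the approach is in theory, and how to choose the kernels automatically.
- Goal: find, for given kernels, the exact number of ratings at which learning starts.

**Earlier work**

- With general attributes, the known guarantees hold up to constants or logarithms (Xu, Jin and Zhou, 2013; Ledent et al., 2021; Yang and Ma, 2026). They cannot rank two kernels of comparable dimension.
- Without attributes, exact spectral thresholds come from the non-backtracking matrix of the graph of observations (Krzakala et al., 2013; Bordenave, Lelarge and Massoulié, 2018) and from its Bethe Hessian (Saade, Krzakala and Zdeborová, 2015; Dong and McKenzie, 2026).
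- The closest results are those of Stephan and Massoulié (2022) and Bordenave, Coste and Nadakuditi (2023). Their proofs compare a sparse graph with a tree. A general kernel provides no such graph, since every rating may involve a new movie and a new customer.
- Exact thresholds with covariates are known for particular random designs, mostly Gaussian (Deshpande et al., 2018; Mondelli and Montanari, 2019; Lu and Sen, 2023).

**Contributions**

- A non-backtracking matrix for any two kernels, with its outliers, a bound on all other eigenvalues, and the accuracy of its predictions (Theorem 2). The attributes need no Gaussianity, independent coordinates or invariance. There may be a bounded number of ratings per dimension.
- For independently drawn movies and customers, and $\pm1$ ratings with mean $s\,u(x)v(y)$, where $u,v$ have unit $L^2$ norm, an informative eigenvalue appears exactly when
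$$N s^2\,A(K,u)\,A(G,v)>1. \tag{1}$$
Here $N$ is the number of ratings and $A$ is the kernel-target alignment of Cristianini et al. (2001).
- A lower bound showing that no algorithm can improve the constant $1$ in general (Theorem 6), and a consistent rule for choosing the kernels (Corollary 7).

## 2. The idea

**Basic facts**

- The representer theorem reduces kernel-CF to two $N\times N$ Gram matrices and the diagonal matrix $T$ of ratings.
- The first direction selected by trace norm regularization is the top singular pair of $\sum_i t_i\,x_i\otimes y_i$. In terms of the Gram matrices, it is given by the top eigenvector of $TGTK$.
- The diagonals of the Gram matrices let each rating reinforce itself.

**An idea**

Let $K^\circ,G^\circ$ be the Gram matrices with their diagonals set to zero, and put
$$B=TG^\circ TK^\circ .$$
Given an eigenvector $z$ of $B$, predict with
$$\hat f(x,y)=\Big(\sum_i z_iK(x_i,x)\Big)\Big(\sum_i (TK^\circ z)_i\,G(y_i,y)\Big). \tag{2}$$
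For Dirac kernels, $B$ describes two steps of a weighted non-backtracking walk.

## 3. Setting

- $\mathcal X,\mathcal Y$ are separable real Hilbert spaces with inner products $K,G$ and probability measures $P,Q$. Vector norms are written $|\cdot|$.
- $\Sigma_X=\int x\otimes x\,dP$, and $\|K\|=\|\Sigma_X\|_{HS}$ is the norm of $K$ in $L^2(P\otimes P)$. Define $\Sigma_Y$ and $\|G\|$ likewise.
- The training set $(x_i,y_i,t_i)_{i\le N}$ is i.i.d., with $|t_i|\le1$. The pair $(x,y)$ has density $\pi$ with respect to $P\otimes Q$.
- Put $f=\pi\,\mathbb E[t\mid x,y]$ and $\omega=\pi\,\mathbb E[t^2\mid x,y]$. Let $\mathrm{Corr}(h)$ be the cosine of the angle between $h$ and $f$ in $L^2(P\otimes Q)$.
- The **standard model** is $\pi=1$, $t=\pm1$, so that $\omega=1$. The case $t=1$ describes data in which only interacting pairs are recorded.

**Signal and noise**

The signal is the operator
$$Z=N\,\mathbb E[t\,x\otimes y]=\sum_j\theta_j\,u_j\otimes v_j,\qquad \theta_1\ge\theta_2\ge\dots\ge0 .$$
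Suppose that $\omega(x,y)=\sum_{l=1}^k\alpha_l(x)\beta_l(y)$. Define
$$(\Lambda_X)_{lm}=N\iint\alpha_l(x)\alpha_m(x')K(x,x')^2\,dP\,dP,$$
and define $\Lambda_Y$ in the same way from $\beta,G,Q$. The noise level $\rho$ is the square root of the spectral radius of $\Lambda_X\Lambda_Y$. In the standard model, $\rho=N\|K\|\|G\|$.

**Assumptions**

Everything may depend on $N\to\infty$, except $k$ and a constant $C_0$.

- **(A1)** $\pi,|\alpha_l|,|\beta_l|\le C_0$.
- **(A2)** $|x|\le1$ $P$-a.s., $|y|\le1$ $Q$-a.s., and $\rho\le1$.
- **(A3)** $N^2\int\langle x,\Sigma_Xx\rangle^2dP\le C_0$, and likewise for $Q$.
- **(A4)** $\sqrt N\,(\|\Sigma_X\|_{op}+\|\Sigma_Y\|_{op})\to0$.
- **(A5)** $\sum_j\theta_j\le C_0$, and $\theta_j^2\to\lambda_j$ for each $j$.

Assumption (A2) fixes the scale of the kernels, and (A4) says that they are high-dimensional.

In the standard model there is a scale-free version. Put $\kappa_K=\sup_xK(x,x)/(\sqrt N\|K\|)$. Call $(K,G)$ **admissible** if $\kappa_K\kappa_G\le1$, if
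$$\kappa_K=O(1),\qquad \int\langle x,\Sigma_Xx\rangle^2dP=O(\|K\|^4),\qquad\|\Sigma_X\|_{op}=o(\|K\|),$$
and if the same holds for $G$. Let $c$ be the point of $[\kappa_G,1/\kappa_K]$ closest to $1$. Rescaling to $\sqrt N\|K\|=c$ and $\sqrt N\|G\|=1/c$ gives (A2)–(A4) with $\rho=1$.

## 4. A classical determinant identity

On $\mathcal H=\mathcal X\oplus\mathcal Y$, put $A_i=t_i(x_i\otimes y_i+y_i\otimes x_i)$ and
$$H(w)=I-\sum_{i\le N}wA_i(I+wA_i)^{-1},\qquad |w|<1 .$$
For Dirac kernels, the following is the weighted Ihara–Bass formula (Bass, 1992; Watanabe and Fukumizu, 2009).

**Theorem 1.** *We have*
$$\det(I-w^2B)=\det H(w)\prod_i(1-w^2t_i^2|x_i|^2|y_i|^2).$$
*If $w^2Bz=z\ne0$, then $\psi=\sum_iz_ix_i+w\sum_i(TK^\circ z)_iy_i$ is a nonzero null vector of $H(w)$.*

**Proof.** Let $\Phi:\mathbb R^{2N}\to\mathcal H$ have columns $x_1,\dots,x_N,y_1,\dots,y_N$. Write $\Phi^*\Phi=D_0+S_0$, where $D_0$ is diagonal and $S_0=K^\circ\oplus G^\circ$. With $J=\begin{pmatrix}0&T\\T&0\end{pmatrix}$,
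$$H=I-w\Phi(I+wJD_0)^{-1}J\Phi^* .$$
Hence $\det H=\det(I-wJS_0)/\det(I+wJD_0)$, which is the formula.

The vector $\hat z=(z,wTK^\circ z)$ satisfies $wJS_0\hat z=\hat z$, so $(I+wJD_0)\hat z=wJ\Phi^*\Phi\hat z$. Therefore $\psi=\Phi\hat z$ is nonzero and $H\psi=0$. ∎

**Link with the trace norm**

For $0<w<1$, put $c_i=(1-w^2t_i^2|x_i|^2|y_i|^2)^{-1}$. The diagonal blocks of $H(w)$ are
$$C_X=I+w^2\sum_i c_it_i^2|y_i|^2\,x_i\otimes x_i$$
and the analogous $C_Y$. The off-diagonal block is $-w\sum_i c_it_i\,x_i\otimes y_i$. By duality of the trace and operator norms, $H(w)\succeq0$ exactly when $F=0$ minimizes
$$\tfrac12\sum_ic_i\big(t_i-\langle x_i,Fy_i\rangle\big)^2+w^{-1}\|C_X^{1/2}FC_Y^{1/2}\|_* .$$
So $B$ locates the start of a trace norm path with the data-dependent kernels $\langle x,C_X^{-1}x'\rangle$ and $\langle y,C_Y^{-1}y'\rangle$.

## 5. A generalized non-backtracking theorem

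**Theorem 2.** *Assume (A1)–(A5), and let $k_0$ be the number of $\lambda_j$ larger than $1$.*

**(a)** *The $k_0$ eigenvalues of $B$ of largest modulus converge in probability to $\lambda_1,\dots,\lambda_{k_0}$. All other eigenvalues have modulus at most $1+o_P(1)$.*

**(b)** *Let $\lambda_j>1$ differ from all other $\lambda_i$. With probability tending to one, the corresponding eigenvalue is real and simple. Let $\hat f$ be its predictor (2), and let $f_j=\langle u_j,x\rangle\langle v_j,y\rangle$ be the noiseless counterpart. Suppose that $a_X=\langle u_j,\Sigma_Xu_j\rangle$ and $a_Y=\langle v_j,\Sigma_Yv_j\rangle$ have the same order. Then $\mathrm{Corr}(\hat f)/\mathrm{Corr}(f_j)$ is positive and bounded away from zero in probability.*

**(c)** *Suppose also that the model is standard, that $\rho=1$, that $\Lambda_Xa_Y/a_X\to\gamma\in(0,\infty)$, and that $\int\langle u_j,x\rangle^4dP+\int\langle v_j,y\rangle^4dQ=o(Na_X^2)$. Then, in probability,*
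$$\frac{\mathrm{Corr}(\hat f)}{\mathrm{Corr}(f_j)}\to\frac{1-\lambda_j^{-2}}{\sqrt{(1+\gamma/\lambda_j)(1+1/(\gamma\lambda_j))}} .$$

For $\gamma=1$ the limit is $1-1/\lambda_j$. The formula in (c) is the one known for a Gaussian spiked rectangular matrix (Benaych-Georges and Nadakuditi, 2012). The value $N\|K\|\|G\|$ agrees with the spectral radius of a product of two centered free variables (Haagerup and Larsen, 2000). Freeness alone does not exclude outliers.

## 6. Proof

We add the ratings one at a time, subtracting their mean as we go, and show that $H(w)$ stays invertible on a whole disc. The size of its inverse follows a Riccati equation, which stays finite when $|w|^2\rho<1$.

Following a resolvent through random low-rank updates is in the spirit of Srivastava and Vershynin (2013). Bounding a spectral radius by excluding zeros of a determinant is in the spirit of Bordenave, Chafaï and García-Zelada (2022).

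Fix $0<r<1$ and let $\mathbb D=\{|w|\le r\}$. Constants written $C$ or hidden in $\lesssim$ depend only on $r,k,C_0$. We take $N$ large throughout.

### Step 1. An algebra of power series

Let $\mathcal A$ be the Hilbert space of real power series $h=\sum h_mw^m$ with
$$\|h\|^2=\sum_m(1+m)^2r^{2m}h_m^2<\infty .$$
Cauchy–Schwarz and Parseval give three facts.

- On $\mathbb D$, $|h(w)|\lesssim\|h\|$ and $|h(w)-h(w')|\lesssim\|h\|\,|w-w'|^{1/2}$.
- $\|h\|^2\asymp\oint_{|w|=r}(|h|^2+|\partial_wh|^2)\,|dw|$. Hence $\|1/h\|\lesssim1$ if $\|h\|\lesssim1$ and $|h|\gtrsim1$ on $\mathbb D$.
- Multiplication is bounded from the Hilbert tensor product $\mathcal A\otimes\mathcal A$ to $\mathcal A$, because $\sum_{i+j=m}\frac{(1+m)^2}{(1+i)^2(1+j)^2}\lesssim1$.

Let $\mathcal C=\{h:h_0=0,\ \sum|h_m|\le1\}$. This set is closed, bounded, convex, symmetric and stable under products. Its elements satisfy $|h|\le r$ on $\mathbb D$.

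Let $\Pi$ be the projection onto $\mathcal C$, and put $\delta(h)=\|h-\Pi h\|$. Then
$$\delta(h)\le\|h\|\le\delta(h)+C,\qquad\delta(hg)\lesssim\delta(h)\|g\|+\|h\|\delta(g), \tag{3}$$
$$\delta(h+\xi)^4\le\delta(h)^4+4\delta(h)^2\langle h-\Pi h,\xi\rangle+C\big(\delta(\xi)^4+\|h\|^2\|\xi\|^2\big). \tag{4}$$
For the product bound, compare $hg$ with $\Pi h\,\Pi g$. For (4), expand $\|h-\Pi h+\xi\|^4$ if $\|\xi\|\le\|h\|$, and use $\delta(h+\xi)\le\delta(\xi)+\|h\|$ otherwise. Inequality (4) also holds in any Hilbert space with $\mathcal C$ replaced by $\{0\}$.

### Step 2. Adding one rating

Put $\bar A=\mathbb EA_1$ and
$$H_n=I-\sum_{i\le n}\big[wA_i(I+wA_i)^{-1}-w\bar A\big].$$
While $H_n$ is invertible on $\mathbb D$, put $R_n=wH_n^{-1}$ and $\Gamma_n(p,q)=\langle p,R_nq\rangle\in\mathcal A$, for $p,q\in\mathcal H$. The inner product is extended bilinearly, so $\Gamma_n$ is symmetric. We often omit $n$.

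Unmarked integrals and the norms $\|\cdot\|_2$ refer to $\nu=P+Q$ on the disjoint union of $\mathcal X$ and $\mathcal Y$. Define
$$F(p,q)=\|\Gamma(p,q)\|,\qquad\sigma_p^2=\int F(p,\cdot)^2,\qquad\tau_p^4=\int F(p,\cdot)^4 .$$
Note that $\sigma_p\lesssim\tau_p$. Let $[\Gamma]:L^2(\nu)\to L^2(\nu;\mathcal A)$ be the operator with kernel $\Gamma$, and let $\Xi=[\Gamma][\Gamma]^*$. By the third fact of Step 1, every $\mathcal A$-valued function $h$ satisfies
$$\Big\|\int h(z)\Gamma(z,\cdot)\,d\nu(z)\Big\|_2\lesssim\|[\Gamma]\|_{op}\|h\|_2 . \tag{5}$$

**Regular states.** We follow six quantities:
$$m_0=\sup_{w\in\mathbb D}N\iint|\Gamma(p,q;w)|^2,\qquad m_1=N\int\sigma_p^2,\qquad m_2=N^2\int\sigma_p^4,$$
$$m_3=N\int\big\|\Gamma(p,p)-w|p|^2\big\|^2,\qquad e_1=N^2\|\Xi\|_{HS}^2,\qquad e_2=N\iint\delta(\Gamma)^4 .$$
Initially $\Gamma_0=w\langle p,q\rangle$. By (A2)–(A4), $m_0,m_1,m_2\lesssim1$ and $m_3=e_2=0$. Also $e_1(0)\lesssim N^2\operatorname{tr}\Sigma^4\to0$, where $\Sigma=\Sigma_X\oplus\Sigma_Y$.

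Put $\varepsilon_N=(e_1(0)+N^{-1/8})^{1/2}$. Call a state **regular** if $m_i\le L_i$ for all $i$ and $e_1+e_2\le\varepsilon_N$. The large constants $L_i\ge1$ are chosen in Step 6. The symbols $O$ and $o$ denote deterministic bounds that may depend on the $L_i$.

Until Step 6, the current state is regular and $H_n$ is invertible on $\mathbb D$. Since $F^4\lesssim F^2+\delta(\Gamma)^4$ and $\|[\Gamma]\|_{op}^2\le\|\Xi\|_{HS}$,
$$\int\tau_p^4\lesssim L_1/N,\qquad\|[\Gamma]\|_{op}=o(N^{-1/2}). \tag{6}$$

**Subtracting the mean.** Let $\mathbf f$ be the symmetric kernel equal to $f$ on $\mathcal X\times\mathcal Y$ and to zero on the diagonal blocks. It is bounded by $C_0$. The nonzero eigenvalues of $R\bar A$ are those of $\mathbf f\,\Gamma(w)$ acting on $L^2(\nu)$, so they are $o(1)$.

Thus $R'=w(H_n+w\bar A)^{-1}$ exists on $\mathbb D$, and $R-R'=R\bar AR'=R'\bar AR$. Primes refer to $R'$. We get $\|\Gamma'(p,q)-\Gamma(p,q)\|\lesssim\sigma_p\sigma'_q$. Integrating over $p$ gives $\sigma'_q=(1+o(1))\sigma_q$, and so
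$$\|\Gamma'(p,q)-\Gamma(p,q)\|\lesssim\sigma_p\sigma_q . \tag{7}$$
Consequently $\tau_p'\lesssim\tau_p$, $m_i'\lesssim m_i+1$ and $e_i'\lesssim e_i+O(N^{-2})$. For $e_1$, use that $e_1^{1/4}$ is $\sqrt N$ times the Schatten 4-norm of $[\Gamma]$. In particular, (6) holds for $\Gamma'$.

**Adding the rating.** Let $(x,y,t)$ be the next observation, and let $\mathbb E_n$ denote expectation over it. By (A1), $\mathbb E_n\le C_0\iint dP\,dQ$ on nonnegative functions of $(x,y)$. Upper bounds may therefore treat $x$ and $y$ as independent. Put
$$a=\Gamma'(x,x)-w|x|^2,\quad b=\Gamma'(y,y)-w|y|^2,\quad c=\Gamma'(x,y),\quad D=(1-tc)^2-t^2ab,$$
$$U(p,q)=\Gamma'(p,x)\Gamma'(y,q),\qquad V(p,q)=\Gamma'(p,y)\Gamma'(x,q).$$
Woodbury's formula requires the inverse of $\begin{pmatrix}-a&1/t-c\\1/t-c&-b\end{pmatrix}$, the case $t=0$ being trivial. It shows that if $D$ has no zero on $\mathbb D$, then $H_{n+1}$ is invertible there and
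$$\Gamma_{n+1}=\Gamma'+\frac{t(1-tc)(U+V)+t^2b\,\Gamma'(p,x)\Gamma'(x,q)+t^2a\,\Gamma'(p,y)\Gamma'(y,q)}{D}. \tag{8}$$

Put $W_p=1+N^2\sigma_p^4+N\tau_p^4$, so that $\int W_p=O(1)$. Call the step **good** if
$$\delta(c)+\|a\|\|b\|\le\kappa_0,\qquad\sigma_x,\sigma_y\le N^{-1/8},\qquad\|b\|^2W_x,\ \|a\|^2W_y\le N^{1/4}. \tag{9}$$
For $\kappa_0$ small in terms of $r$, a good step has $|D|\ge(1-r)^2/2$ on $\mathbb D$, and $\|c\|,\|1/D\|\lesssim1$. By Markov's inequality, the step is bad with probability
$$O\big(e_2'/N+N^{-2}+N^{-3/2}+N^{-5/4}\big)=o(1/N).$$

We have $\mathbb E_n\,t(U+V)=\langle p,R'\bar AR'q\rangle$ and $R'-R+R'\bar AR'=-R'\bar AR\bar AR'$. On a good step, (8) therefore reads $\Gamma_{n+1}-\Gamma_n=\xi:=M+E$, where
$$M=t(U+V)-\mathbb E_n\,t(U+V),$$
$$E=\varphi_1\Gamma'(p,x)\Gamma'(x,q)+\varphi_2\Gamma'(p,y)\Gamma'(y,q)+\varphi_3(U+V)-\langle p,R'\bar AR\bar AR'q\rangle .$$
Here $\varphi_1=t^2b/D$, $\varphi_2=t^2a/D$ and $\varphi_3=t(1-tc)/D-t$. On a bad step, define $\xi$ by the same formulas with $\varphi_i=0$. In both cases
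$$\|\varphi_1\|\lesssim\|b\|,\qquad\|\varphi_2\|\lesssim\|a\|,\qquad\|\varphi_3\|\lesssim\bar e:=\min(1,\|c\|+\|a\|\|b\|).$$
The functions $\|a\|,\|b\|,\bar e$ have $L^2(P\otimes Q)$ norms $\lesssim\chi$, where
$$\chi^2=(L_1+m_3)/N .$$
The last term of $E$ has norm $\lesssim\sigma_p\|\Gamma\|_2\,\sigma_q\lesssim\chi\sigma_p\sigma_q$.

### Step 3. Moments of one increment

**Lemma 3.** *For all $p,q\in\mathcal H$:*

1. *$\|\mathbb E_n\xi(p,q)\|\lesssim\chi\sigma_p\sigma_q$, and $\|\mathbb E_n\xi(p,\cdot)\|_2\lesssim\chi\sigma_p\|[\Gamma']\|_{op}=o(1/N)\,\sigma_p$.*
2. *$\mathbb E_n\|\xi(p,q)\|^2\lesssim\sigma_p^2\sigma_q^2+\chi^2\tau_p^2\tau_q^2$.*
3. *$\mathbb E_n\|M(p,\cdot)\|_2^2\lesssim L_1\sigma_p^2/N$, and $\mathbb E_n\|E(p,\cdot)\|_2^2=O(N^{-9/8})\,\sigma_p^2$.*
4. *$\mathbb E_n\|\xi(p,\cdot)\|_2^4\lesssim(m_2+1)\tau_p^4/N^2$. Also $\mathbb E_n\int\|\xi(p,\cdot)\|^4=O(1/N)\,\tau_p^4$ and $\mathbb E_n\|\xi\|_2^4=O(N^{-7/2})$.*

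**Proof.** (1) We have $\mathbb E_n\xi=\mathbb E_nE$. Each term of $E$ depends on $q$ through a single factor $\Gamma'(z,q)$. Integrating the other variables first gives
$$\mathbb E_nE(p,q)=\int h_p(z)\Gamma'(z,q)\,d\nu(z).$$
We claim that $\|h_p\|_2\lesssim\chi\sigma_p$. For the $\varphi_1$ term, this holds because $b$ depends only on $y$. For $\varphi_3U$, apply Cauchy–Schwarz in $x$. The terms with $\varphi_2$ and $\varphi_3V$ are symmetric. For the last term, $\|h_p(z)\|\lesssim\sigma_p\|\Gamma\|_2$. Now use Cauchy–Schwarz and (5).

(2) The $\varphi_1$ term contributes $\lesssim\chi^2\int F'(p,\cdot)^2F'(q,\cdot)^2\lesssim\chi^2\tau_p^2\tau_q^2$, as does the $\varphi_2$ term. The other terms contribute $\lesssim\sigma_p^2\sigma_q^2$.

(3) The bound on $M$ follows from $\|U(p,\cdot)\|_2\lesssim F'(p,x)\sigma_y$. On a good step $\|b\|\sigma_x^2\le N^{-7/8}$, so the $\varphi_1$ term contributes $O(N^{-7/8}\chi)\sigma_p^2$.

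For fixed $x$, (9) gives $\int\bar e^2\,1_{\rm good}\,dQ=O(N^{-1/4})$. Hence $\int\bar e^2\sigma_y^2\,1_{\rm good}\,dQ=O(N^{-9/8})$ by Cauchy–Schwarz, which handles $\varphi_3U$. The last term contributes $O(N^{-2})\sigma_p^2$.

(4) Apart from the $\varphi_1$ and $\varphi_2$ terms, $\|\xi\|\lesssim\|U\|+\|V\|+\sigma_p\sigma_q$. Up to constants, this part contributes $\tau_p^4\int\sigma^4$, $\tau_p^4\int\tau^4$ and $(\int\sigma^4)^2$ to the three moments.

On a good step, $\|b\|^2\sigma_x^4\le N^{-7/4}$ and $\|b\|^2\tau_x^4\le N^{-3/4}$. So the $\varphi_1$ term contributes $N^{-7/4}\chi^2\tau_p^4$, $N^{-3/4}\chi^2\tau_p^4$ and $N^{-7/2}$. The $\varphi_2$ term is symmetric. ∎

### Step 4. Five quantities obey linear bounds

Let $\Delta$ denote the change when $\Gamma$ is replaced by $\Gamma+\xi$.

**Lemma 4.** *We have*
$$\mathbb E_n\Delta m_1\lesssim\frac{L_0(m_1+1)}N,\qquad\mathbb E_n\Delta m_2\lesssim\frac{L_1(m_2+1)}N,\qquad\mathbb E_n\Delta m_3\lesssim\frac{(L_1+L_2)(m_3+L_1)}N,$$
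$$\mathbb E_n\Delta e_i\le O(e_i/N+N^{-9/8})\qquad(i=1,2).$$
*For every $p$, also $\mathbb E_n\Delta\sigma_p^2\le O(1/N)\sigma_p^2$ and $\mathbb E_n\Delta\tau_p^4\le O(1/N)\tau_p^4$.*

**Proof.** *The quantities $\sigma_p$ and $m_1$.* For $\sigma_p^2$, expand the square and use parts 1 and 3 of Lemma 3. For $m_1$, only the contribution of $M$ needs a better bound. By the integral form of the norm and the product rule,
$$N\,\mathbb E_n\|M\|_2^2\lesssim N\oint\big(\|\Gamma'(w)\|_2^2+\|\partial_w\Gamma'(w)\|_2^2\big)\|\Gamma'(w)\|_2^2\,|dw|\lesssim m_0'm_1'/N .$$

*The quantities $m_2$ and $\tau_p$.* Use (4) with $\mathcal C=\{0\}$. In $L^2(\nu;\mathcal A)$ it gives
$$\mathbb E_n\Delta\sigma_p^4\lesssim L_1\sigma_p^4/N+(m_2+1)\tau_p^4/N^2 .$$
Integrating and using (6) gives the bound for $m_2$. In $\mathcal A$, followed by Hölder's inequality in $q$, it gives
$$\mathbb E_n\Delta\tau_p^4\le O(1/N)\big(\tau_p^3\sigma_p+\tau_p^2\sigma_p^2+\tau_p^4\big).$$

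*The quantity $m_3$.* Parts 1 and 2 with $q=p$ give
$$\mathbb E_n\Delta m_3\lesssim\chi\sqrt{m_2m_3/N}+m_2/N+L_1\chi^2\lesssim(L_1+L_2)\chi^2 .$$

*The quantity $e_1$.* Put $\ell^4=(e_1+e_1')/N^2$. Then $\ell$ bounds the Schatten 4-norms of $[\Gamma]$ and $[\Gamma']$. We have
$$\Delta\Xi=[\xi][\Gamma]^*+[\Gamma][\xi]^*+[\xi][\xi]^* .$$

- By part 1, $\|\mathbb E_n[\xi][\Gamma]^*\|_{HS}=O(\ell^2/N)$.
- The kernel of $[U][\Gamma]^*$ at $(p,p')$ is $\Gamma'(p,x)\otimes1$ times the kernel of $[\Gamma'][\Gamma]^*$ at $(y,p')$. So $\mathbb E_n\|[M][\Gamma]^*\|_{HS}^2=O(\ell^4/N)$.
- By parts 3 and 4, $\mathbb E_n\|[E][\Gamma]^*\|_{HS}^2$ and $\mathbb E_n\|[\xi][\xi]^*\|_{HS}^2$ are $O(N^{-25/8})$.
- In the semidefinite order,
$$\mathbb E_n[\xi][\xi]^*\preceq C\iint\big([U][U]^*+[V][V]^*\big)dP\,dQ+2\,\mathbb E_n[E][E]^* .$$
The last operator has trace $O(N^{-17/8})$. The $U$ term has kernel $\int\Gamma'(p,x)\otimes\Gamma'(p',x)\,dP(x)$, multiplied by $\Gamma'(y,q)\otimes\Gamma'(y,q)$ and integrated over $y,q$. The first factor is the kernel of an operator between $0$ and $\Xi'$. So the $U$ term has Hilbert–Schmidt norm $O(\ell^2/N)$, and so does the $V$ term.

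Thus $\|\mathbb E_n\Delta\Xi\|_{HS}=O(\ell^2/N+N^{-17/8})$ and $\mathbb E_n\|\Delta\Xi\|_{HS}^2=O(\ell^4/N+N^{-25/8})$. Expanding $\|\Xi+\Delta\Xi\|_{HS}^2$ proves the claim.

*The quantity $e_2$.* Apply (4), integrate over $p,q$, and multiply by $N$. By Lemma 3, (6) and Hölder's inequality, the linear and quadratic terms are bounded by constant multiples of
$$N\chi\iint F^3\sigma_p\sigma_q=O(N^{-5/4}),\qquad N\iint F^2\big(\sigma_p^2\sigma_q^2+\chi^2\tau_p^2\tau_q^2\big)=O(N^{-3/2}).$$
It remains to bound $N\,\mathbb E_n\iint\delta(\xi)^4$. We use $\delta(\xi)\le\delta(U+V)+\|\xi-t(U+V)\|$.

Consider the second summand first.

- The terms that do not depend on the new rating contribute $O(N^{-3})$.
- The $\varphi_1$ term contributes $\lesssim N\,\mathbb E_n\|\varphi_1\|^4\tau_x^8\lesssim N^{1/4}\,\mathbb E_n\|b\|^2\tau_x^4=O(N^{-7/4})$, as does the $\varphi_2$ term.
- The $\varphi_3$ term contributes $\lesssim N\,\mathbb E_n\bar e\,\tau_x^4\tau_y^4$. Since $\tau_x^4\lesssim\sigma_x^2+\int\delta(\Gamma(x,\cdot))^4$, this is $O(e_2/N+N\chi\int\sigma^4)=O(e_2/N+N^{-3/2})$.

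For the first summand, let $F_1,\dots,F_4$ be the norms of $\Gamma'(p,x)$, $\Gamma'(y,q)$, $\Gamma'(p,y)$, $\Gamma'(x,q)$. Let $\delta_1,\dots,\delta_4$ be their distances to $\mathcal C$. We have
$$\delta(U+V)\le\delta(U)+\delta(V)+\min(\|U\|,\|V\|).$$
If some $F_i$ exceeds twice the constant in (3), then $F_i\le2\delta_i$. Otherwise all $F_i$ are bounded, and $\min(\|U\|,\|V\|)^4\lesssim F_1^2F_2^2F_3$. In both cases (3) gives
$$\delta(U+V)^4\lesssim(\delta_1F_2)^4+(F_1\delta_2)^4+(\delta_3F_4)^4+(F_3\delta_4)^4+F_1^2F_2^2F_3 .$$
The first four terms contribute $O(e_2'/N)$. The last contributes
$$\lesssim N\iint\sigma_p^2\sigma_y^2F'(p,y)\le N\,\|\Gamma'\|_2\int\sigma^4=O(N^{-3/2}).\qquad∎$$

### Step 5. The sixth quantity obeys a Riccati equation

Let $\nu_1,\dots,\nu_{2k+2}$ be the signed measures $\alpha_1P,\dots,\alpha_kP,\beta_1Q,\dots,\beta_kQ,P,Q$. Let $\mathsf S$ be the matrix that swaps coordinates $l$ and $k+l$ for $l\le k$ and annihilates the last two.

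Fix $w\in\mathbb D$. For a finite signed measure $\mu$ on the unit ball of $\mathcal H$, put $\sigma_\mu^2=\int\sigma_p^2\,d|\mu|$ and define the row vector
$$\mathbf q^\mu_l=\iint|\Gamma(p,z;w)|^2\,d\mu(p)\,d\nu_l(z).$$
Let $g$ be the matrix with rows $\mathbf q^{N\nu_l}$. Then $m_0$ is the supremum over $w$ of the sum of its last $2\times2$ block. We claim that
$$\mathbb E_n\Delta\mathbf q^\mu=\mathbf q^\mu\,\mathsf Sg/N+o(1/N)\,\sigma_\mu^2, \tag{10}$$
$$\mathrm{Var}_n(\Delta\mathbf q_l^\mu)\le o(1/N)\,\sigma_\mu^4+C\,\mathbb E_n\Big(\int\|\xi(p,\cdot)\|_2^2\,d|\mu|\Big)^2 . \tag{11}$$

Write $\Delta|\Gamma|^2=2\,\mathrm{Re}\,\bar\Gamma\xi+|\xi|^2$. By part 1 of Lemma 3, the linear term has mean $o(1/N)\sigma_\mu^2$. By part 3 and (5),
$$\mathbb E_n\|(\xi-t(U+V))(p,\cdot)\|_2^2=o(1/N)\,\sigma_p^2 .$$
So in (10) we may replace $|\xi|^2$ by $t^2|U+V|^2$.

The cross term $U\bar V$ integrates to a product of two functions of $(x,y)$. The integral over $\mu$ has $L^2(P\otimes Q)$ norm $\lesssim\sigma_\mu^2$. The integral over $\nu_l$ has norm $\lesssim\|[\Gamma']\|_{op}\|\Gamma'\|_2=o(1/N)$. So the cross term is negligible.

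Since $\omega=\sum\alpha_m\beta_m$, the terms $t^2(|U|^2+|V|^2)$ give exactly $(\mathbf q^\mu)'\,\mathsf Sg'/N$. Removing the primes with (7) proves (10).

For (11), fix $p$. Then $\int\bar\Gamma(p,z)U(p,z)\,d\nu_l(z)=\Gamma'(p,x)h(y)$, where $\|h\|_2\lesssim\|[\Gamma']\|_{op}\sigma_p$. Its $L^2$ norm is $o(N^{-1/2})\sigma_p^2$. The same bound holds with $V$ in place of $U$, and with $E$ by part 3. Minkowski's inequality in $\mu$ now bounds the linear term. The quadratic term gives the second summand of (11).

### Step 6. The process does not stop

Define $\Gamma_{n+1}=\Gamma_n+\xi$. Stop after the first bad step, at the first irregular state, or at time $N$, whichever comes first. Call this time $n_*$. As long as the steps are good, this process equals $\langle p,R_nq\rangle$.

Initially $g=|w|^2\Lambda$, where $\Lambda_{lm}=N\iint\langle p,q\rangle^2d\nu_l\,d\nu_m$ is bounded. The spectral radius of $\mathsf S\Lambda$ is $\rho\le1$. The equation $\partial_s\bar g=\bar g\,\mathsf S\bar g$ therefore has the solution
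$$\bar g(s,w)=|w|^2\Lambda\,(I-s|w|^2\mathsf S\Lambda)^{-1},\qquad0\le s\le1 .$$
By Cramer's rule, its entries are $\lesssim1$ on $[0,1]\times\mathbb D$. Choose $L_0$ larger than $1$ plus four times this bound.

Fix $\epsilon>0$. Lemma 4 and Gronwall's inequality bound $\mathbb E\,m_1(n_*)$ in terms of $L_0$ alone. They bound $\mathbb E\,m_2(n_*)$ in terms of $L_1$, and $\mathbb E\,m_3(n_*)$ in terms of $L_1,L_2$. So we can choose $L_1,L_2,L_3$ in turn such that each is exceeded with probability at most $\epsilon$.

Likewise $\mathbb E(e_1+e_2)(n_*)=O(\varepsilon_N^2)$, so the bound $\varepsilon_N$ is exceeded with probability $o(1)$. A bad step occurs with probability $o(1)$.

For $\mu=N\nu_l$, the right side of (11) is $o(1/N)$, by part 4 of Lemma 3. Doob's and Gronwall's inequalities then give, for each $w$,
$$\max_{n\le n_*}|g_n(w)-\bar g(n/N,w)|\to0\quad\text{in probability}. \tag{12}$$
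On the event $m_1(n_*)\le L_1$, the function $g_{n_*}$ is $\frac12$-Hölder in $w$ with constant $O(1)$. Applying (12) on a fixed finite net shows that, on this event, $m_0(n_*)>L_0$ has probability $o(1)$.

Hence all $N$ steps are good and all states are regular with probability at least $1-3\epsilon-o(1)$. Since $\epsilon$ is arbitrary, this proves the first claim below.

**Proposition 5.** *With probability tending to one, $H_N$ is invertible on $\mathbb D$. Let $\mu,\mu'$ be deterministic finite positive measures on the unit ball, and put $\bar\sigma_\mu^2=\int\langle p,\Sigma p\rangle\,d\mu$. At time $N$:*

1. *$\sigma_\mu=O_P(\bar\sigma_\mu)$.*
2. *The norm of $\Gamma(p,q)-w\langle p,q\rangle$ in $L^2(\mu\otimes\mu';\mathcal A)$ is $O_P(\sqrt N\,\bar\sigma_\mu\bar\sigma_{\mu'})$.*
3. *Let $\mu$ be the unit mass at $p$, with $\int\langle p,z\rangle^4d\nu(z)=o(N\bar\sigma_\mu^4)$. For fixed $w$,*
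$$\mathbf q_N^\mu=\mathbf q_0^\mu\,(I-|w|^2\mathsf S\Lambda)^{-1}+o_P(\bar\sigma_\mu^2).$$

**Proof.** It suffices to treat the stopped process. By Lemma 4, $\sigma_\mu^2$ becomes a nonnegative supermartingale after discounting by $1+O(1/N)$ at each step. So its maximum over $n$ is $O_P(\bar\sigma_\mu^2)$, which proves part 1. We may therefore also stop when $\sigma_\mu$ or $\sigma_{\mu'}$ exceeds a large constant times $\bar\sigma_\mu$ or $\bar\sigma_{\mu'}$.

In $L^2(\mu\otimes\mu';\mathcal A)$, the formulas for $M,E$ and Cauchy–Schwarz give
$$\mathbb E_n\|M\|^2\lesssim\sigma_\mu^2\sigma_{\mu'}^2,\qquad\mathbb E_n\|E\|\lesssim\chi\,\sigma_\mu\sigma_{\mu'} .$$
Sum the martingale differences $M$ in mean square, and the terms $E$ in mean. This proves part 2.

For part 3, Lemma 4 gives $\mathbb E\,\tau_p^4=o(N\bar\sigma_\mu^4)$ uniformly in time. By part 4 of Lemma 3, the variances (11) have expected sum $o(\bar\sigma_\mu^4)$. By (10), (12) and Gronwall's inequality, $\mathbf q^\mu$ follows $\partial_s\mathbf q=\mathbf q\,\mathsf S\bar g$ up to $o_P(\bar\sigma_\mu^2)$. The solution is $\mathbf q_0(I-s|w|^2\mathsf S\Lambda)^{-1}$. ∎

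### Step 7. Restoring the signal

The operator $N\bar A$ has orthonormal eigenvectors $p_i=(u_j\pm v_j)/\sqrt2$, with eigenvalues $\vartheta_i=\pm\theta_j$. Put $\Theta=\mathrm{diag}(\vartheta_i)$, and let $\mu$ give mass $|\vartheta_i|$ to $p_i$. By (A5), $\bar\sigma_\mu^2\lesssim\|\Sigma\|_{op}$.

By Proposition 5 and (A4), the matrix
$$\Omega_{il}=|\vartheta_i|^{1/2}\big(\Gamma_N(p_i,p_l)-w\langle p_i,p_l\rangle\big)|\vartheta_l|^{1/2}\,\mathrm{sgn}\,\vartheta_l$$
has Hilbert–Schmidt norm $o_P(1)$, uniformly on $\mathbb D$.

**Proof of (a).** We have $H=H_N(I-NR_N\bar A)$. By Theorem 1, the zeros of $\det(I-w^2B)$ on $\mathbb D$ are those of the regularized determinant $\det_2(I-w\Theta-\Omega)$, with multiplicities. This determinant is Lipschitz on Hilbert–Schmidt balls (Simon, 2005, Chapter 9). So, uniformly on $\mathbb D$, it equals
$$\prod_j(1-\theta_j^2w^2)+o_P(1)=\prod_j(1-\lambda_jw^2)+o_P(1),$$
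where we used $\theta_j\le C_0/j$. Apply Rouché's theorem with $r$ arbitrarily close to $1$.

**Proof of (b).** By (a), a small disc centered at $\lambda_j$ contains exactly one eigenvalue. It is real because $B$ is real. Write it as $\hat w^{-2}$ with $\hat w>0$, and take $r>\lambda_j^{-1/2}$.

Let $\psi$ be the null vector from Theorem 1. Up to a positive factor, $\hat f=\langle\psi,x\rangle\langle\psi,y\rangle$. We have $\psi=NR_N(\hat w)\bar A\psi$. The vector with entries $\mathbf c_i=|\vartheta_i|^{1/2}\langle p_i,\psi\rangle$ is therefore nonzero, and
$$(I-\hat w\Theta)\,\mathbf c=\Omega\,\mathbf c .$$

Let $*$ be the index of $p_*=(u_j+v_j)/\sqrt2$, and put $\bar\sigma_*^2=(a_X+a_Y)/2$. All other diagonal entries of $I-\hat w\Theta$ are bounded away from zero. So we may normalize $\langle p_*,\psi\rangle=1$, and the remaining part $\mathbf c_\perp$ is bounded by a constant times the norm of column $*$ of $\Omega$. By Proposition 5,
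$$|\mathbf c_\perp|=O_P(\sqrt N\,\bar\sigma_\mu\bar\sigma_*)=o_P(1),\qquad|\mathbf c_\perp|\,\sigma_\mu=o_P(\bar\sigma_*).$$
It follows that
$$\langle\psi,\cdot\rangle=\theta_j\,\Gamma_N(p_*,\cdot\,;\hat w)+o_P(\bar\sigma_*)\quad\text{in }L^2(\nu), \tag{13}$$
$$\langle f,\hat f\rangle=\tfrac12\langle\psi,\bar A\psi\rangle=\frac{\theta_j+o_P(1)}{2N}.$$
Now $\|\hat f\|=O_P(\bar\sigma_*^2)$ by (13). Since $\langle f,f_j\rangle=\theta_j/N$ and $\|f_j\|=\sqrt{a_Xa_Y}$, this proves (b).

**Proof of (c).** By Hölder continuity and part 1 of Proposition 5, we may replace $\hat w$ by $\lambda_j^{-1/2}$ in (13). Apply part 3 with $k=1$, $\alpha_1=\beta_1=1$ and $\Lambda_X\Lambda_Y=1$. Up to $o_P(\bar\sigma_*^2)$,
$$\int\langle\psi,x\rangle^2dP=\frac{a_X+\Lambda_Xa_Y/\lambda_j}{2(1-\lambda_j^{-2})},\qquad\int\langle\psi,y\rangle^2dQ=\frac{a_Y+\Lambda_Ya_X/\lambda_j}{2(1-\lambda_j^{-2})}.$$
Their product is $\|\hat f\|^2$, which gives the stated limit. ∎

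## 7. A matching lower bound

**Setting**

- Take the standard model. For $u$ of unit norm in $L^2(P)$, the alignment is
$$A(K,u)=\|K\|^{-1}\iint K(x,x')u(x)u(x')\,dP\,dP .$$
If $f=s\,uv$, then $\theta_1^2/\rho$ is the left side of (1).
- Scale $\Sigma_X,\Sigma_Y$ to trace one, and let $(e_i),(e_i')$ be orthonormal eigenbases.
- Draw $u=\sum_i\pm\langle e_i,x\rangle$ and $v=\sum_i\pm\langle e_i',y\rangle$ with independent uniform signs. Every draw has $\|u\|=\|v\|=1$, $A(K,u)=\|K\|$ and $A(G,v)=\|G\|$.
- For $0<s\le1$, let $f$ be $s\,uv$ clipped to $[-1,1]$.

**Theorem 6.** *Suppose that $\|K\|\|G\|\to0$, that $\|f-s\,uv\|=o_P(1/N)$, and that the left side of (1) tends to $\lambda\in(0,1)$. Then every estimator $h$ satisfies $\mathrm{Corr}(h)\to0$ in probability.*

The clipping condition holds in two broad cases.

- There is no clipping when $s\sum_i|\langle e_i,x\rangle|\sum_i|\langle e'_i,y\rangle|\le1$ for all $x,y$.
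- By Hoeffding's inequality, it holds for all kernels with uniformly bounded diagonals when $s=o(1/\log N)$.

If instead $\lambda>1$ and the kernels are admissible, Theorem 2 applies to this same $f$. Indeed, clipping changes the rescaled $Z$ by $o_P(1)$ in trace norm.

**Proof.** We use the sub-Gaussian second moment method of Perry et al. (2018). Let $\mathbb E_0$ refer to ratings that are fair coins. The likelihood ratio is $L_f=\prod_i(1+t_if(x_i,y_i))$.

Let $\mathcal E$ be the event $\|f-s\,uv\|\le1/N$. For two independent draws, put $X=\langle u,\tilde u\rangle$ and $Y=\langle v,\tilde v\rangle$. If both draws lie in $\mathcal E$, then
$$\mathbb E_0L_fL_{\tilde f}=(1+\langle f,\tilde f\rangle)^N\le e^2e^{Ns^2XY}.$$
Normalize $\|h\|=1$. By Cauchy–Schwarz,
$$\mathbb E\,1_{\mathcal E}\langle h,uv\rangle^2=\mathbb E_0\big\langle h\otimes h,\ \mathbb E_{u,v}[1_{\mathcal E}L_f\,uv\otimes uv]\big\rangle\le e\,\big(\mathbb E\,(XY)^2e^{Ns^2XY}\big)^{1/2}.$$
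The variables $X,Y$ are independent Rademacher sums. They are bounded by $1$ and have variances $\|K\|^2$ and $\|G\|^2$. Comparison with Gaussian moment generating functions gives
$$\mathbb E\,e^{\beta XY}\le(1-\beta^2\|K\|^2\|G\|^2)^{-1/2}.$$
This stays bounded for $\beta=(1+\epsilon)Ns^2$ with $\epsilon>0$ small. Since $XY\to0$ in probability, Hölder's inequality gives $\mathbb E\,1_{\mathcal E}\langle h,uv\rangle^2\to0$. Finally, $Ns^2\to\infty$, so $\|f/s-uv\|\to0$ on $\mathcal E$. ∎

## 8. A family of kernels

**Choosing from the data**

Define the scale-free score
$$\hat S(K,G)=\frac{N\times\text{spectral radius of }B}{\|K^\circ\|_{\rm Fro}\,\|G^\circ\|_{\rm Fro}} .$$

**Corollary 7.** *In the standard model, let $f=s\,uv$ with $\|u\|=\|v\|=1$. Let $(K,G)$ be admissible, and suppose that $Ns^2A(K,u)A(G,v)\to\lambda<\infty$. Then $\max(1,\hat S)\to\max(1,\lambda)$ in probability.*

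*Consider finitely many such pairs, one of which has $\lambda>1$. With probability tending to one, maximizing $\hat S$ selects a pair with the largest $\lambda$.*

**Proof.** Rescale so that $\rho=1$. Then $\|K^\circ\|_{\rm Fro}^2$ has mean $N(N-1)\|K\|^2\asymp N$. Its variance is
$$O\Big(N^3\!\int\langle x,\Sigma_Xx\rangle^2dP+N^2\!\iint K^4\,dP\,dP\Big)=O(N).$$
The same holds for $G$. So the denominator of $\hat S$ is $N(1+o_P(1))$, and Theorem 2(a) applies. ∎

The rule uses no validation data. Because (1) is a product, the best movie kernel does not depend on the customer kernel.

**Mixing attributes with the Dirac kernel**

Abernethy et al. propose the family
$$K=\eta K_{\rm Attribute}+(1-\eta)K_{\rm Dirac},$$
with a parameter $\zeta$ playing the same role for customers. We compute the best weights in a basic case.

- Let $P$ be uniform on $n$ movies.
- Let $K_{\rm Attribute}$ have unit diagonal and be proportional to a projection of rank $d<n$. An example is the indicator of sharing one of $d$ equally large genres.
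- Let $R^2\ge d/n$ be the squared norm of the projection of $u$. It is the share of the movie factor explained by the attributes.

The kernel $K$ has eigenvalue $\mu_1=\eta/d+(1-\eta)/n$ with multiplicity $d$, and $\mu_0=(1-\eta)/n$ with multiplicity $n-d$. By Cauchy–Schwarz,
$$A(K,u)^2=\frac{(\mu_1R^2+\mu_0(1-R^2))^2}{d\mu_1^2+(n-d)\mu_0^2}\le\frac{R^4}{d}+\frac{(1-R^2)^2}{n-d}=:\frac1{d_X^*}.$$
Equality holds at
$$\eta^*=\frac{R^2-d/n}{1-d/n}.$$
So the best weight is the adjusted $R^2$ of the latent factor on the attributes. With the corresponding choice of $\zeta$, the threshold is
$$N^*=\frac{\sqrt{d_X^*\,d_Y^*}}{s^2}.$$

Suppose that the attribute dimensions on the two sides have the same order and tend to infinity, and that both values of $R^2$ stay away from zero.

- **Above $N^*$.** Let $N/N^*\to\lambda\in(1,\infty)$. The optimal pair is admissible, because $\langle x,\Sigma_Xx\rangle=\|K\|^2=1/d_X^*$ and $\kappa_K\kappa_G\sim s^2/\lambda$. Viewing $K$ as an integral operator, the squared cosine between $u$ and $Ku$ is at least $R^2$. So $\mathrm{Corr}(f_1)$ stays away from zero, and $a_X\asymp a_Y$. Theorem 2(b) gives a nonvanishing correlation for every such $f$.
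- **Below $N^*$.** Take genres whose common size is a power of two, on both sides, and use a Haar basis within each genre. Then $\sum_i|\langle e_i,x\rangle|\le1+\sum_{m\ge1}2^{-m/2}=2+\sqrt2$, so Theorem 6 applies for every $s\le1/12$. Its random factors have exactly the prescribed values of $R^2$. If $N/N^*\to\lambda\in(0,1)$, no algorithm achieves a nonvanishing correlation on them.

For this genre model, $N^*$ is therefore the exact threshold over all algorithms, even with a bounded number of ratings per movie.

## 9. Conclusion

**What was shown**

- Deleting the diagonals of the two Gram matrices extends non-backtracking methods from graphs to Hilbert spaces.
- Learning starts at an explicit number of ratings, set by the two kernel alignments. The constant cannot be improved in general.
- The top eigenvalue selects the kernels from the training data.

**Future work**

- Assumption (A3) excludes very unbalanced dimensions, which Stephan and Zhu (2024) treat for Dirac kernels.
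- Theorem 6 concerns one prior for each pair of kernels. Other priors, such as sparse ones, may allow learning below (1).
- The results are asymptotic. Convergence rates and experiments remain to be done.
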